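# Estimation of row sparse matrices when the noise is correlated across rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n_1\times n_2$ matrix with at most $s\le n_2/2$ non-zero entries per row is observed in Gaussian noise. The noise columns are independent, with a known covariance $\Sigma$ whose diagonal entries equal $\sigma^2$. For $\Sigma=\sigma^2I$, Klopp and Tsybakov showed that the minimax squared Frobenius risk is of order $\sigma^2n_1sL$, where $L=\log(en_2/s)$. We determine how far correlation between the rows can improve this rate. If $\Sigma^{-1}$ has non-positive off-diagonal entries (MTP$_2$ noise) and is invariant under a transitive group of permutations, the rate is $s(\operatorname{tr}\Sigma+L\max_k k\mu_k)$, where $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of $\Sigma$. The lower bound does not need the invariance. The best possible rate under MTP$_2$ noise is $\sigma^2n_1s(1+L/\log(en_1))$, attained by $1/f$ noise. Over all $\Sigma$ with diagonal $\sigma^2$, it is $\sigma^2s(n_1+L)$.

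## 1 Introduction

Sparse estimation problems often come in large collections. The same $n_2$ features are measured at $n_1$ times or locations, and at each of them only a few features are active. The unknown parameter is then a matrix $M$ in the class
$$\mathcal A(s)=\{A\in\mathbb R^{n_1\times n_2}:\ \text{every row of $A$ has at most $s$ non-zero entries}\},$$
and one observes $Y=M+E$. For i.i.d. $\mathcal N(0,\sigma^2)$ noise, Klopp and Tsybakov [10] proved that the minimax risk in the squared Frobenius norm is of order
$$\sigma^2n_1sL,\qquad L=\log(en_2/s).\tag{1}$$
They also obtained the rate in the mixed norms $\|\cdot\|_{2,p}$ for $0<p\le2$. Since (1) is $n_1$ times the rate for one sparse vector [3], they concluded that treating the rows jointly brings no gain.

We ask how far (1) can be improved when the rows are not independent. Throughout the paper,
$$\text{the columns of $E$ are i.i.d. }\mathcal N(0,\Sigma),\qquad \Sigma_{ii}=\sigma^2>0\ \text{ for all } i,\tag{2}$$
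and $\Sigma$ is known. Each row, taken alone, still follows the white noise model. Hence the best row-by-row estimator has the rate (1) for every $\Sigma$, and any improvement is due to the matrix structure.

Let $R(\Sigma)$ be the minimax squared Frobenius risk over $\mathcal A(s)$, and let $\mu_1\ge\dots\ge\mu_{n_1}$ be the eigenvalues of $\Sigma$. Our results involve the weak trace
$$W=\max_k k\mu_k .$$
For noise that is MTP$_2$ and stationary (Assumptions 1 and 2 below), we prove that
$$R(\Sigma)\asymp s\,(\sigma^2n_1+WL)\tag{3}$$
with absolute constants. For $\Sigma=\sigma^2I$ this is (1).

The gain in (3) does not depend on how strong the correlation is. Positively equicorrelated rows have $W\ge\sigma^2n_1/2$ and give no gain. A gain appears when the variance is spread over many scales. For $1/f$ noise and $n_2/s$ polynomial in $n_1$, the logarithm disappears from (1) altogether. We show that, up to a constant, no MTP$_2$ noise is more favourable than $1/f$ noise, stationary or not. Without the MTP$_2$ condition, the rate can go down to $\sigma^2s(n_1+L)$ and no further. This is the white noise rate for matrices whose rows share a common support [13].

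Earlier work on sparsity under correlated noise deals mainly with vectors. Johnstone and Silverman [8] showed that the logarithmic factor paid by thresholding is necessary under conditions that limit the dependence. Kotekal and Gao [11] found the minimax rate for a sparse vector in equicorrelated noise, and noted the scarcity of lower bounds for dependent data. Detection and estimation of functionals are studied in [7] and [15]. After whitening, (2) becomes a regression model. If only the total number of non-zero entries is restricted, the lower bound of Candès and Davenport [4] applies and gives (1) with $\sigma^2$ replaced by the harmonic mean of the $\mu_k$. This mean is at most $2W/n_1$, and it can be smaller by a factor of order $n_1$ (take $\beta=2$ in Corollary 2).

Our lower bound rests on a selection lemma (Lemma 2), which takes the place of the packing lemma of [10]. It is related to the higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan [12]. Those inequalities lose a factor that grows with the number of eigenvalues. We avoid such a loss by working at the index where $k\mu_k$ is largest. The idea of obtaining localized vectors from the columns of a diffusion operator comes from Arora, Barak and Steurer [1]. The upper bound is attained by a convex program whose data term is built from Stein's Littlewood–Paley function [14].

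Section 2 gives the lower bounds. Section 3 gives the estimator, the minimax rates and the extremal examples. The longer proofs are in the appendix. We do not treat soft sparsity or upper bounds for $p>2$, and the rate for a general non-stationary $\Sigma$ remains open.

### 1.1 Definitions and notation

We always assume (2), $n_1\ge2$, and that $s$ is an integer with $1\le s\le n_2/2$. For a matrix or a vector $A$, $\|A\|_q$ is the elementwise $l_q$-norm and $\|A\|_0$ is the number of non-zero entries. We write $\|A\|_{(k)}$ for the $l_2$-norm of the $k$ entries of largest absolute value, or of all entries if there are fewer than $k$. With $A_{i\cdot}$ the $i$th row of $A$, set
$$\|A\|_{2,p}=\Big(\sum_i\|A_{i\cdot}\|_2^p\Big)^{1/p},\qquad R_p(\Sigma)=\inf_{\hat M}\sup_{M\in\mathcal A(s)}\mathbb E\|\hat M-M\|_{2,p}^2 .$$
The infimum is over all estimators, and $R=R_2$.

The coordinates of a vector $v$ are $v(i)$, and $e_k$ are the canonical basis vectors. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Since $\operatorname{tr}\Sigma=\sigma^2n_1$ and $\mu_k\le W/k$,
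$$\frac{\sigma^2n_1}{\log(en_1)}\le W\le\sigma^2n_1.\tag{4}$$

We use two elementary facts. If $0\le X\le1$ and $\mathbb EX\ge\alpha$, then
$$\mathbb P(X\ge\alpha/2)\ge\alpha/2.\tag{5}$$
If $X=\sum_k\gamma_kz_k^2$ with i.i.d. standard normal $z_k$ and $0\le\gamma_k\le4b$, then
$$\mathbb E\exp\Big(\frac X{16b}\Big)=\prod_k\Big(1-\frac{\gamma_k}{8b}\Big)^{-1/2}\le\exp\Big(\frac{\mathbb EX}{8b}\Big).\tag{6}$$

## 2 Lower bounds

We use the following notion of positive dependence.

**Assumption 1.** *$\Sigma$ is invertible and the off-diagonal entries of $\Sigma^{-1}$ are non-positive.*

For Gaussian vectors this is multivariate total positivity of order two, MTP$_2$ [9]. It holds for AR(1) sequences with a non-negative coefficient and for Gaussian free fields on arbitrary weighted graphs.

**Theorem 1.**

*(i) For every $\Sigma$, $\ R(\Sigma)\ge c\,s\,(\sigma^2n_1+\mu_1L)$.*

*(ii) Under Assumption 1, $\ R(\Sigma)\ge c\,s\,(\sigma^2n_1+WL)$.*

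*Proof.* Let $\mathcal E=\{\Sigma^{1/2}z:\|z\|_2\le1\}$. The next lemma is proved in Appendix A. Its probabilities refer to the joint law of $M$ and $Y$.

**Lemma 1.** *(a) There is a prior on $\mathcal A(s)$ such that, for every estimator and every $i$,*
$$\mathbb P\big(\|\hat M_{i\cdot}-M_{i\cdot}\|_2^2\ge c\,\sigma^2s\big)\ge1/12.$$
*(b) Let $u_1,\dots,u_m\in\mathcal E$ have disjoint supports, and let $u=\sum_ku_k$. There is a prior on $\mathcal A(s)$ such that, for every estimator and every $i$,*
$$\mathbb P\big(\|\hat M_{i\cdot}-M_{i\cdot}\|_2^2\ge c\,u(i)^2sL\big)\ge1/12.$$

Taking expectations and summing over $i$, we get
$$R(\Sigma)\ge c\,s\Big(\sigma^2n_1+L\sum_k\|u_k\|_2^2\Big).\tag{7}$$
For (i), take $m=1$ and let $u_1$ be a leading eigenvector of $\Sigma$ of length $\sqrt{\mu_1}$. Part (ii) follows from (7) and the following selection lemma, proved in Appendix B.

**Lemma 2.** *Under Assumption 1, there exist $u_1,\dots,u_m\in\mathcal E$ with disjoint supports such that*
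$$\sum_k\|u_k\|_2^2\ge2^{-10}W.$$
*If every matrix function of $\Sigma$ has a constant diagonal, they can be chosen so that also $\|u_k\|_\infty^2\le8W/n_1$ for all $k$.*

This completes the proof of Theorem 1. ∎

For the mixed norms, the error must be spread over many rows. This is guaranteed by stationarity.

**Assumption 2.** *The permutations $\pi$ such that $\Sigma_{\pi(i)\pi(k)}=\Sigma_{ik}$ for all $i,k$ act transitively on $\{1,\dots,n_1\}$.*

Assumption 2 covers stationary noise on a cycle, on a torus of any dimension, or on any finite group. It implies that every matrix function of $\Sigma$ has a constant diagonal and constant row sums. Define
$$\psi(\Sigma)=s\Big(\sigma^2+\frac{W}{n_1}L\Big).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $p>0$. There is $c_p>0$, depending only on $p$, such that*

*(i)* $\displaystyle\inf_{\hat M}\sup_{M\in\mathcal A(s)}\mathbb P\big(\|\hat M-M\|_{2,p}^2\ge c_p\,n_1^{2/p}\psi(\Sigma)\big)\ge\frac1{24}$;

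*(ii)* $R_p(\Sigma)\ge c_p\,n_1^{2/p}\psi(\Sigma)/24$.

*Proof.* If $\sigma^2\ge WL/n_1$, use Lemma 1(a) and let $\mathcal I$ be the set of all rows. Otherwise, use Lemma 1(b) with the vectors of Lemma 2, and let $\mathcal I=\{i:u(i)^2\ge2^{-11}W/n_1\}$. In this case
$$2^{-10}W\le 8|\mathcal I|W/n_1+2^{-11}W,$$
so that $|\mathcal I|\ge2^{-14}n_1$.

In both cases, each row in $\mathcal I$ has squared error at least $c\psi(\Sigma)$ with probability at least $1/12$. By (5), with probability at least $1/24$ this happens for at least $|\mathcal I|/24$ rows. This gives (i), and (ii) follows. ∎

## 3 Minimax rates of convergence

The $n_1s$ largest noise entries typically have size $\sigma\sqrt L$, which is why thresholding pays the logarithm. We replace the absolute value of an entry by a square function. This has the same second moment but can be much better concentrated.

Call an $n_1\times n_1$ matrix $\Lambda$ a *Laplacian* if it is symmetric and positive definite, with non-positive off-diagonal entries and non-negative row sums. Given a Laplacian, set $D=\Lambda^{1/2}$ and define, for $v\in\mathbb R^{n_1}$,
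$$(Gv)(i)=2\Big(\int_0^\infty\big[(tDe^{-tD}v)(i)\big]^2\,\frac{dt}t\Big)^{1/2}.$$
For a matrix $A$, we obtain $GA$ by applying $G$ to each column. Every entry of $GA$ is a seminorm of $A$, and hence so is $\|GA\|_{(k)}$. Consider the estimator
$$\hat M\in\operatorname*{argmin}_{A\in\mathbb R^{n_1\times n_2}}\Big\{\lambda\,\|G(Y-A)\|_{(n_1s)}+\frac{\|A\|_1}{\sqrt{n_1s}}\Big\}.\tag{8}$$
This is a convex program. Rescaling $\Lambda$ does not change $G$, so $\sigma$ need not be known. The following oracle inequality is proved in Appendix C.

**Theorem 3.** *Let $\Lambda$ be a Laplacian that commutes with $\Sigma$, and set*
$$\tau^2=\max_i\,\sup_{t>0}\,(tDe^{-tD}\Sigma)_{ii}.$$
*Let $\hat M$ be given by (8), where $\lambda$ is a large enough absolute constant. Then, for every $M\in\mathbb R^{n_1\times n_2}$,*
$$\mathbb E\|\hat M-M\|_2^2\le2\inf_{A\in\mathcal A(s)}\frac{\|M-A\|_1^2}{n_1s}+C\,n_1s\,(\sigma^2+\tau^2L).\tag{9}$$
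*For every $x>0$, with probability at least $1-e^{-x}$, the loss $\|\hat M-M\|_2^2$ is at most the right side of (9) plus $C\mu_1x$.*

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $0<p\le2$. Then $R_p(\Sigma)$ equals $n_1^{2/p}\psi(\Sigma)$ up to constants depending only on $p$. This rate is attained by (8) with $\Lambda=\Sigma^{-1}$. In particular, (3) holds.*

*Proof.* The row sums of $\Sigma^{-1}$ are equal. Their common value is an eigenvalue, so it is positive, and $\Sigma^{-1}$ is a Laplacian. The matrix $tDe^{-tD}\Sigma$ has a constant diagonal and eigenvalues $t\sqrt{\mu_k}\,e^{-t/\sqrt{\mu_k}}$. This expression increases with $\mu_k$, and $\mu_k\le W/k$. Therefore
$$n_1\tau^2\le\sup_{t>0}\int_0^\infty t\sqrt{W/x}\;e^{-t\sqrt{x/W}}\,dx=2W.$$
Now apply Theorem 3, the inequality $\|A\|_{2,p}\le n_1^{1/p-1/2}\|A\|_2$, and Theorem 2. ∎

As a first example, consider nested random effects. Let $n_1=2^m$. For $l=0,\dots,m$, let the rows of each dyadic block of size $2^l$ share an independent effect of variance $\sigma_l^2$, with $\sigma_0>0$. If $\Pi_l$ denotes averaging over these blocks and $a_l=\sum_{j\le l}2^j\sigma_j^2$, then
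$$\Sigma=\sum_l2^l\sigma_l^2\,\Pi_l,\qquad\Sigma^{-1}=a_0^{-1}I-\sum_{l\ge1}(a_{l-1}^{-1}-a_l^{-1})\Pi_l,\qquad W=n_1\max_l2^{-l}a_l .$$
Both assumptions hold, and Corollary 1 gives
$$R(\Sigma)\asymp n_1s\Big(\sum_l\sigma_l^2+L\max_l\sigma_l^2\Big).$$
Only the largest variance component pays the logarithm.

Next we consider $1/f^\beta$ noise. Identify the rows with $\mathbb Z/n_1\mathbb Z$ and define the Laplacian
$$(\Lambda_0v)(i)=(2+n_1^{-2})v(i)-v(i-1)-v(i+1).$$
For $0\le\beta\le2$, let $\Sigma_\beta$ be the multiple of $\Lambda_0^{-\beta/2}$ with diagonal $\sigma^2$.

**Corollary 2.** *The matrices $\Sigma_\beta$ satisfy Assumptions 1 and 2, and uniformly in $0\le\beta\le2$,*
$$R(\Sigma_\beta)\asymp\sigma^2n_1s\Big[1+\Big(|1-\beta|+\frac1{\log(en_1)}\Big)L\Big].$$
*This rate is attained by (8) with $\Lambda=\Lambda_0$, which depends neither on $\beta$ nor on $\sigma$.*

The proof is in Appendix E. Thus the rate (1) persists for every fixed $\beta\ne1$ and improves at $\beta=1$. Our last theorem, proved in Appendix F, gives the largest possible improvement.

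**Theorem 4.** *Let $\Sigma$ range over the covariance matrices with diagonal $\sigma^2$.*

*(i) The infimum of $R(\Sigma)$ under Assumption 1 is of order*
$$\sigma^2n_1s\Big(1+\frac L{\log(en_1)}\Big).$$
*This order is attained at $\Sigma_1$.*

*(ii) The unrestricted infimum of $R(\Sigma)$ is of order $\sigma^2s(n_1+L)$. This order is attained at an invertible circulant matrix with non-negative entries.*

Part (ii), together with (4), shows that Assumption 1 cannot be weakened to non-negativity of the correlations in Theorem 1(ii) or Corollary 1.

Nor can Assumption 2 be dropped from Corollary 1. Let $n_1=m2^m$ with $m\ge2$. Take $\Sigma$ block diagonal, with $2^{m-l}$ blocks of size $2^l$ for each $l=1,\dots,m$, and with correlation $1-1/m$ inside each block. Assumption 1 holds. A block of size $2^l$ has one eigenvalue in $[2^{l-1}\sigma^2,2^l\sigma^2]$, and its other eigenvalues equal $\sigma^2/m$. Hence $W\le2\sigma^2n_1/m$. However, (7) applied to the leading eigenvectors of the blocks gives $R(\Sigma)\ge c\,\sigma^2n_1sL$.

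## A Proof of Lemma 1

(a) Let the first $s$ columns of $M$ be i.i.d. $\mathcal N(0,\Sigma)$, and let the others be zero. On these $s$ columns, $M-Y/2=(M-E)/2$ is independent of $Y$. Given $Y$, the first $s$ entries of $M_{i\cdot}$ are therefore Gaussian with covariance $(\sigma^2/2)I_s$. Anderson's inequality and the Paley–Zygmund inequality give
$$\mathbb P\big(\|\hat M_{i\cdot}-M_{i\cdot}\|_2^2\ge\sigma^2s/4\big)\ge\mathbb P(\chi_s^2\ge s/2)\ge\frac{s^2}{4(s^2+2s)}\ge\frac1{12}.$$

(b) Let $d=\lfloor n_2/s\rfloor\ge2$, and fix disjoint sets $I_1,\dots,I_s$ of $d$ columns each. Put $a^2=\log(1+d/16)$, so that $a^2\ge cL$. For $k\le m$ and $b\le s$, draw $J_{kb}$ uniformly from $I_b$, independently, and set
$$M=a\sum_{k,b}u_k\,e_{J_{kb}}^T .$$
Since the $u_k$ have disjoint supports, $M\in\mathcal A(s)$.

Fix $(k,b)$. Condition on all the other indices and subtract their contribution from $Y$. Let $\ell_j$ be the density of what remains when $J_{kb}=j$, with respect to the law $\mathbb P_0$ of pure noise. Since $u_k\in\mathcal E$, this density exists and $\mathbb E_0(\ell_j-1)^2\le e^{a^2}-1=d/16$. Any guess $\hat J$ thus satisfies
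$$\mathbb P(\hat J=J_{kb})\le\frac1d\,\mathbb E_0\max_{j\in I_b}\ell_j\le\frac1d\Big[1+\Big(\sum_{j\in I_b}\mathbb E_0(\ell_j-1)^2\Big)^{1/2}\Big]\le\frac1d+\frac14\le\frac34 .$$

If $u(i)=0$, there is nothing to prove. Otherwise, let $i$ lie in the support of $u_k$. Guess $J_{kb}$ by the $j\in I_b$ for which $a\,u(i)e_j$ is closest to $\hat M_{i\cdot}$ on $I_b$. A wrong guess forces a squared error of at least $a^2u(i)^2/2$ on $I_b$. By (5), with probability at least $1/8$, at least $s/8$ of the $s$ guesses are wrong. On this event, $\|\hat M_{i\cdot}-M_{i\cdot}\|_2^2\ge s\,a^2u(i)^2/16$. ∎

## B Proof of Lemma 2

Choose $r$ with $W=r\mu_r$, and put
$$t=\mu_r,\qquad H=I+t\Sigma^{-1},\qquad B=H^{-1}.$$
The matrix $H$ is positive definite with non-positive off-diagonal entries, so all entries of $B$ are non-negative. The eigenvalues of $B$ are $\mu_k/(\mu_k+t)$. They are at least $1/2$ for $k\le r$. Since $\mu_k\le rt/k$, they are at most $(1+k/r)^{-1}$ for all $k$. Comparing sums with integrals, we get
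$$\operatorname{tr}B^2\le r,\qquad r/8\le\operatorname{tr}B^3\le r/2,\qquad\operatorname{tr}B^4\ge r/16.\tag{10}$$

Let $b_k=(B^3)_{kk}\in(0,1]$ and $f_k=b_k^{-1/2}B^2e_k$. The vectors $f_k$ and $Hf_k$ have non-negative entries, and $f_k^THf_k=1$. Form a random set $\mathcal K$ by including each $k$ independently with probability $b_k/32$. For $k\in\mathcal K$, define
$$\bar f_k=\sum_{l\in\mathcal K\setminus\{k\}}f_l,\qquad g_k=(f_k-\bar f_k)_+,\qquad u_k=\sqrt t\,g_k,$$
where the positive part is taken entrywise.

1) The supports are disjoint. Indeed, $g_k(i)>0$ implies $f_k(i)>f_l(i)$ for every other $l\in\mathcal K$.

2) We check that $u_k\in\mathcal E$. Write $g_k=f_k-\bar f_k+g_k'$ with $g_k'=(\bar f_k-f_k)_+$. We have $g_k^TH\bar f_k\ge0$. We also have $g_k^THg_k'\le0$, because $g_k$ and $g_k'$ are non-negative with disjoint supports. By the Cauchy–Schwarz inequality,
$$g_k^THg_k\le g_k^THf_k\le(g_k^THg_k)^{1/2}.$$
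Hence $u_k^T\Sigma^{-1}u_k\le g_k^THg_k\le1$.

3) For $x,y\ge0$ we have $(x-y)_+^2\ge x^2-2xy$. Therefore
$$\mathbb E\sum_{k\in\mathcal K}\|g_k\|_2^2\ge\sum_k\frac{b_k}{32}\|f_k\|_2^2-2\sum_{k,l}\frac{b_kb_l}{32^2}f_k^Tf_l=\frac{\operatorname{tr}B^4}{32}-\frac1{512}\sum_{k,l}\sqrt{b_kb_l}\,(B^4)_{kl}.$$
The eigenvalues of $B^4$ are at most 1, so the last sum is at most $\sum_kb_k=\operatorname{tr}B^3$. By (10), the expectation is at least $r/1024$. For some realization of $\mathcal K$, we thus have $\sum_k\|u_k\|_2^2\ge2^{-10}W$.

4) Suppose that $B^2$ and $B^3$ have constant diagonals. Since $B^2$ is positive definite, its entries are at most $\operatorname{tr}B^2/n_1$. Then (10) gives
$$u_k(i)^2\le t f_k(i)^2\le t\,\frac{(r/n_1)^2}{r/(8n_1)}=\frac{8W}{n_1}.\qquad∎$$

## C Proof of Theorem 3

Put $N=n_1s$. Let $(\phi_k)$ be an orthonormal basis with $\Sigma\phi_k=\mu_k\phi_k$ and $D\phi_k=\nu_k\phi_k$, and let $h_k(t)=t\nu_ke^{-t\nu_k}$. Then
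$$(Gv)(i)^2=4\int_0^\infty\Big(\sum_kh_k(t)\,\phi_k(i)\,\phi_k^Tv\Big)^2\frac{dt}t,\qquad\int_0^\infty h_k\frac{dt}t=1,\qquad\int_0^\infty h_k^2\frac{dt}t=\frac14.\tag{11}$$
In particular, $\|Gv\|_2=\|v\|_2$. We also need a case of the Littlewood–Paley inequality of Stein [14]. Appendix D reproduces his argument in our setting, to show that the constant is absolute.

**Lemma 3.** *There is an absolute constant $C_0$ such that $\|Gv\|_{3/2}\le C_0\|v\|_{3/2}$ for every Laplacian and every $v$.*

1) We first show that $G$ cannot spread out a sparse matrix. For any matrix $Z$ and integer $k\ge1$, the entries outside the $k$ largest are bounded by $k^{-2/3}\|Z\|_{3/2}$. Hence
$$\|Z\|_2\le\|Z\|_{(k)}+k^{-1/6}\|Z\|_{3/2}.$$
Apply this to $Z=GV$, for an arbitrary matrix $V$. Lemma 3 and Hölder's inequality $\|V\|_{3/2}\le\|V\|_1^{1/3}\|V\|_2^{2/3}$ give
$$\|V\|_2\le\|GV\|_{(k)}+\Big(\frac{C_0^3\|V\|_1}{\sqrt k}\Big)^{1/3}\|V\|_2^{2/3}\le\|GV\|_{(k)}+\frac{C_0^3\|V\|_1}{3\sqrt k}+\frac23\|V\|_2 .$$
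Take $k=\kappa N$ with $\kappa=\lceil16C_0^6\rceil$, and note that $\|\cdot\|_{(\kappa N)}\le\sqrt\kappa\,\|\cdot\|_{(N)}$. For $\lambda\ge12\sqrt\kappa$ we obtain
$$4\|V\|_2\le\lambda\|GV\|_{(N)}+\|V\|_1/\sqrt N.\tag{12}$$

2) Inequality (12) is a robust null space property, and we use it in the standard way [6, Chapter 4]. Let $V=\hat M-M$ and $\zeta=\|GE\|_{(N)}$. Any $A\in\mathcal A(s)$ has at most $N$ non-zero entries. Splitting the entries according to the support of $A$, we get
$$\|M\|_1-\|\hat M\|_1\le2\|M-A\|_1+2\sqrt N\|V\|_2-\|V\|_1 .$$
Now compare the values of the criterion (8) at $\hat M$ and at $M$. Since $\|G(E-V)\|_{(N)}\ge\|GV\|_{(N)}-\zeta$, this yields
$$\lambda\|GV\|_{(N)}+\frac{\|V\|_1}{\sqrt N}\le2\lambda\zeta+\frac{2\|M-A\|_1}{\sqrt N}+2\|V\|_2 .$$
Together with (12),
$$\|\hat M-M\|_2\le\lambda\zeta+\|M-A\|_1/\sqrt N.\tag{13}$$

3) It remains to bound $\zeta$. Write the $j$th column of $E$ as $\sum_k\sqrt{\mu_k}\,z_k\phi_k$, with $z$ standard normal. Then $X_{ij}=(GE)_{ij}^2$ is a non-negative quadratic form in $z$. By (11),
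$$\mathbb EX_{ij}=\sum_k\mu_k\phi_k(i)^2=\sigma^2 .$$
By (11) and the Cauchy–Schwarz inequality,
$$X_{ij}\le4\int_0^\infty\Big(\sum_kh_k(t)\mu_k\phi_k(i)^2\Big)\Big(\sum_kh_k(t)z_k^2\Big)\frac{dt}t\le4\tau^2\|z\|_2^2 .$$
So the eigenvalues of this form are at most $4\tau^2$, and (6) applies with $b=\tau^2$.

The variable $\zeta^2/N$ is the average of the $N$ largest $X_{ij}$. As in [2], convexity gives
$$\mathbb E\exp\Big(\frac{\zeta^2}{16\tau^2N}\Big)\le\frac1N\sum_{i,j}\mathbb E\exp\Big(\frac{X_{ij}}{16\tau^2}\Big)\le\frac{n_2}s\exp\Big(\frac{\sigma^2}{8\tau^2}\Big).$$
By Jensen's inequality, $\mathbb E\zeta^2\le N(2\sigma^2+16\tau^2L)$. With (13), this proves (9).

Finally, $\zeta$ is a seminorm of $E$ bounded by $\|E\|_2$. It is therefore a $\sqrt{\mu_1}$-Lipschitz function of the underlying standard normal variables. By Gaussian concentration, $\zeta\le\mathbb E\zeta+\sqrt{2\mu_1x}$ with probability at least $1-e^{-x}$. This gives the bound in probability. ∎

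## D Proof of Lemma 3

By subadditivity and continuity of $G$, we may assume that all entries of $v$ are positive. The matrices $e^{-x\Lambda}$ are symmetric, with non-negative entries, a positive diagonal and row sums at most 1. They thus form a semigroup of contractions of both $l_1$ and $l_\infty$. For such semigroups, the Hopf–Dunford–Schwartz theorem [5, Section VIII.7] states that
$$v^*(i)=\sup_{x>0}\frac1x\int_0^x(e^{-y\Lambda}v)(i)\,dy$$
satisfies $\|v^*\|_q\le C_q\|v\|_q$ for $1<q<\infty$, where $C_q$ depends only on $q$.

Let $w(t)=e^{-tD}v$, with coordinates $w_i(t)$. The subordination formula reads
$$w(t)=\int_0^\infty\rho_t(x)\,e^{-x\Lambda}v\,dx,\qquad\rho_t(x)=\frac{t\,e^{-t^2/(4x)}}{2\sqrt\pi\,x^{3/2}}.$$
The integral $\int_0^\infty x|\rho_t'(x)|\,dx$ is finite and does not depend on $t$. Integration by parts therefore gives $0<w_i(t)\le Cv^*(i)$.

Set $\Phi(t)=\sum_iw_i(t)^{3/2}$. Since $w''=\Lambda w$,
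$$\Phi''=\frac34\sum_iw_i^{-1/2}(w_i')^2+\frac32\sum_iw_i^{1/2}(\Lambda w)_i .$$
The second sum is non-negative, because it equals
$$\sum_{i<k}|\Lambda_{ik}|(\sqrt{w_i}-\sqrt{w_k})(w_i-w_k)+\sum_iw_i^{3/2}\sum_k\Lambda_{ik}.$$
Both $\Phi$ and $\Phi'$ decay exponentially, so $\int_0^\infty t\,\Phi''(t)\,dt=\Phi(0)$. Hence the numbers $Q_i=\int_0^\infty t\,w_i^{-1/2}(w_i')^2\,dt$ satisfy $\sum_iQ_i\le\frac43\|v\|_{3/2}^{3/2}$.

Now $(Gv)(i)^2=4\int_0^\infty t\,(w_i')^2dt\le Cv^*(i)^{1/2}Q_i$. By Hölder's inequality,
$$\sum_i(Gv)(i)^{3/2}\le C\Big(\sum_iv^*(i)^{3/2}\Big)^{1/4}\Big(\sum_iQ_i\Big)^{3/4}\le C\|v\|_{3/2}^{3/2}.\qquad∎$$

## E Proof of Corollary 2

The matrix $\Sigma_\beta$ is circulant, so Assumption 2 holds. Assumption 1 is clear for $\beta\in\{0,2\}$. For $\alpha=\beta/2\in(0,1)$, it follows from
$$\Lambda_0^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(I-e^{-x\Lambda_0})\,x^{-1-\alpha}\,dx .$$

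The $k$th smallest eigenvalue of $\Lambda_0$ is $\nu_k^2=n_1^{-2}+4\sin^2(\pi\lfloor k/2\rfloor/n_1)$, so $k/n_1\le\nu_k\le4k/n_1$. Hence $\mu_k\asymp\mu_1k^{-\beta}$, and
$$\frac W{\sigma^2n_1}\asymp\frac{\max\{1,(n_1+1)^{1-\beta}\}}{\int_1^{n_1+1}x^{-\beta}\,dx}=\frac{|1-\beta|}{1-(n_1+1)^{-|1-\beta|}}\asymp|1-\beta|+\frac1{\log(en_1)} .$$
At $\beta=1$, the third expression is understood as a limit. Corollary 1 now gives the rate.

For $\Lambda=\Lambda_0$, the matrix $tDe^{-tD}\Sigma_\beta$ is circulant, and therefore
$$n_1\tau^2=\sup_{t>0}\sum_k\mu_k\,t\nu_ke^{-t\nu_k}\le4W\sup_{t>0}\frac t{n_1}\sum_{k\ge1}e^{-tk/n_1}\le4W .$$
The last assertion follows from Theorem 3. ∎

## F Proof of Theorem 4

Part (i) follows from Theorem 1(ii), inequality (4) and Corollary 2. The lower bound in (ii) follows from Theorem 1(i), since $\mu_1\ge\sigma^2$. It remains to construct the example. By scaling, we may take $\sigma=1$.

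The example uses the classical fact that band-limited vectors form an error-correcting code. Let $h=\lfloor n_1/4\rfloor$ and consider the Fejér kernel
$$F_{kl}=\Big|\frac1{h+1}\sum_{a=0}^he^{2\pi\mathrm i\,a(k-l)/n_1}\Big|^2 .$$
The matrix $F$ is circulant and positive semi-definite, with non-negative entries and unit diagonal. Its largest eigenvalue is $n_1/(h+1)\le4$. Its range $U$ consists of the sampled real trigonometric polynomials of degree at most $h$. A non-zero vector in $U$ has at most $2h\le n_1/2$ zero entries. By compactness, there is $\gamma>0$ such that
$$\operatorname{dist}(v,U)\ge\gamma\|v\|_2\qquad\text{whenever }\|v\|_0<n_1/2.\tag{14}$$

Let $\Sigma=(1-\eta)F+\eta I$ with $0<\eta<1$, and put $T=4n_1+32L$. We estimate each column $\theta$ of $M$ from the corresponding column $y=\theta+\xi$ of $Y$. If some $\theta'$ satisfies
$$\|\theta'\|_0<n_1/4,\qquad\|y-\theta'\|_2^2\le T,\qquad\operatorname{dist}(y-\theta',U)\le\eta^{1/4},\tag{15}$$
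let $\hat\theta$ be a measurable choice of such a $\theta'$. Otherwise let $\hat\theta=y$. In both cases, $\|\hat\theta-\theta\|_2\le\|\xi\|_2+\sqrt T$.

*Case (1): $\|\theta\|_0\ge n_1/4$.* There are at most $4s$ such columns. Their total risk is at most $8s(n_1+T)$.

*Case (2): $\|\theta\|_0<n_1/4$.* If $\|\xi\|_2^2\le T$ and $\operatorname{dist}(\xi,U)\le\eta^{1/4}$, then $\theta$ itself satisfies (15), and (14) gives $\|\hat\theta-\theta\|_2\le2\eta^{1/4}/\gamma$. Since $\mathbb E\operatorname{dist}(\xi,U)^2\le\eta n_1$, the second of these conditions fails with probability at most $n_1\sqrt\eta$. Therefore
$$\mathbb E\|\hat\theta-\theta\|_2^2\le4\sqrt\eta\,(\gamma^{-2}+n_1T)+4\,\mathbb E\big[\|\xi\|_2^2\,\mathbb I(\|\xi\|_2^2>T)\big].$$
For $x\ge0$ we have $x\,\mathbb I(x>T)\le32\,e^{x/16-T/32}$. The eigenvalues of $\Sigma$ are at most 4, so (6) applies with $b=1$. The last expectation is thus at most
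$$32\,e^{n_1/8-T/32}=32\,e^{-L}\le32\,s/n_2 .$$
For $\eta$ small enough, depending only on $n_1,n_2,s$, the total risk of these columns is at most $129s$.

Adding the two cases gives $R(\Sigma)\le Cs(n_1+L)$. ∎
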